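# Inherent robustness is neither necessary nor sufficient for stability of data-driven MPC with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For polytopic input constraints, data-driven model predictive control (DD-MPC) with noisy data is known to inherit stability from the inherent robustness of model-based MPC. We ask what happens for general closed input and output constraint sets with the origin in their interior. We consider multi-step DD-MPC with terminal equality constraints for minimal linear time-invariant (LTI) systems and small bounded noise. Two scalar examples show that inherent robustness is then neither necessary nor sufficient for practical stability. The decisive quantities are the spectral radius $\rho$ of the plant and the weight of the slack on past outputs. With a single slack weight, we obtain a dichotomy. If $\rho\le1$, a sufficiently long window of past measurements gives practical stability on any prescribed sublevel set of the nominal cost, for all such constraints. If $\rho>1$, there are nonconvex constraints for which, with any window, all long horizons and all small noise levels, the closed loop has a periodic solution away from the origin. A larger weight on the past slack restores stability for every plant. For horizon $L$, the ratio of weights needed in the worst case is $\rho^{2L}$, up to factors polynomial in $L$ and the cost level.

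## I. Introduction

DD-MPC predicts trajectories with Hankel matrices of measured data, as justified by Willems' Fundamental Lemma [2], [3]. To tolerate noise, one regularizes the problem and adds a slack variable to the output equations [3]–[5]. Berberich, Köhler, Müller, and Allgöwer [1] gave a modular stability proof for the resulting scheme. They show that noise acts like a small input disturbance on model-based MPC, and then invoke the *inherent robustness* of the latter. The survey [6] summarizes this informally as a general principle: inherently robust model-based schemes have stable data-driven counterparts.

The two halves of [1] have different scopes. The noise-free theorem admits arbitrary closed constraint sets, which covers obstacles and switching between operating modes. The noisy theorem requires a polytope of inputs and no output constraints. In the first class, nominal MPC may have no robustness at all [7], whereas in the second the multi-step scheme is always inherently robust [1, Proposition IV.1]. This raises the question we study: *among the nominally stable schemes, is it the inherently robust ones whose data-driven versions are stable?*

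The answer is negative in both directions, because of the slack on the *past* outputs. This slack lets the optimizer move its initial state. An unstable plant amplifies the move along the horizon, so distant constraints are cheaper to evade than imminent ones. The controller may therefore postpone a maneuver at every sampling time, forever.

Let $r$ be the weight of the past slack relative to the future slack; [1] uses $r=1$. For closed constraint sets with the origin in their interior and small noise, we prove the following.

- Practical stability holds on a sublevel set of the nominal cost if the plant does not amplify the slack too much (Theorem III.1). The condition is independent of the shape of the constraints. It can be met for every plant by increasing $r$, and for $r=1$ by a long window if no mode is exponentially unstable (Corollary III.1).
- Robust DD-MPC can be stable although nominal MPC has zero robustness (Example III.1). It can fail although nominal MPC is feasible everywhere and input-to-state stable (Proposition IV.1).
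- For *every* exponentially unstable plant and every constant $r$, there are nonconvex constraints under which the scheme fails for all long horizons (Theorem IV.1).

Section II introduces the schemes. Sections III and IV contain the positive and the negative results, and Section V concludes.

*Notation.* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $u_{[a,b]}$ for a stacked window, and $H_k(u)$ for the Hankel matrix with $k$ block rows. Norms are Euclidean or induced, and $\|x\|_Q^2=x^\top Qx$. The spectral radius of $A$ is $\rho(A)$, and $\dagger$ denotes the Moore–Penrose inverse. Superscripts index vector components. The symbol $c$ denotes positive constants that may change from line to line.

## II. Preliminaries

The unknown plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k,\tag{1}$$
with $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. Throughout, $(A,B)$ is controllable, $(A,C)$ is observable, and $n$ is an upper bound on the order. For $w=0$, we have $y_{[0,k-1]}=\mathcal O_kx_0+\mathcal T_ku_{[0,k-1]}$, where $\mathcal O_k$ has full column rank for $k\ge n$. We fix a horizon $L\ge2n$, a window length $\ell\ge n$, and $Q,R\succ0$.

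**Assumption II.1.** The offline trajectory $\{u^{\rm d}_k,y^{\rm d}_k\}_{k=0}^{N-1}$ satisfies (1) with $w=0$, and $H_{L+\ell+n}(u^{\rm d})$ has full row rank. We measure $\tilde y^{\rm d}_k=y^{\rm d}_k+\varepsilon^{\rm d}_k$ offline and $\tilde y_k=y_k+\varepsilon_k$ online, where $\|\varepsilon^{\rm d}_k\|,\|\varepsilon_k\|,\|w_k\|\le\bar\varepsilon$.

The noise-free data stay fixed as $\bar\varepsilon\to0$. By [2, Corollary 2], the matrix
$$H_{\rm ux}=\begin{bmatrix}H_{L+\ell}(u^{\rm d})\\ H_1(x^{\rm d}_{[0,N-L-\ell]})\end{bmatrix}$$
has full row rank. By linearity, $H_{L+\ell}(y^{\rm d})\alpha$ is the undisturbed output for the input and initial state $H_{\rm ux}\alpha$.

**Assumption II.2.** The sets $\mathbb U\subseteq\mathbb R^m$ and $\mathbb Y\subseteq\mathbb R^p$ are closed and contain the balls of radius $\varrho>0$ around the origin.

A *plan* is a pair $\pi=(\hat u,\hat y)\in\mathbb U^L\times\mathbb Y^L$ with $\hat u_k=0$ and $\hat y_k=0$ for $k\in\mathbb I_{[L-n,L-1]}$. Its cost and its mismatch from the state $x$ are
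$$J(\pi)=\sum_{k=0}^{L-1}\|\hat u_k\|_R^2+\|\hat y_k\|_Q^2,\qquad \mu(x,\pi)=\mathcal O_Lx+\mathcal T_L\hat u-\hat y.$$
Nominal MPC solves
$$J^*(x)=\min\{J(\pi)\mid \mu(x,\pi)=0\}.\tag{2}$$
It is *inherently robust* if, for small disturbances, it remains feasible and is input-to-state stable.

With $\lambda=\lambda_\sigma\bar\varepsilon^{-\beta_\sigma}$, robust DD-MPC minimizes over $\alpha$, $\sigma$, and plans $\pi$:
$$\begin{aligned}\min\ &J(\pi)+\lambda_\alpha\bar\varepsilon^{\beta_\alpha}\|\alpha\|^2+\lambda r\|\sigma_{[-\ell,-1]}\|^2+\lambda\|\sigma_{[0,L-1]}\|^2\\ \text{s.t. }&H_{L+\ell}(u^{\rm d})\alpha=\begin{bmatrix}u_{[t-\ell,t-1]}\\ \hat u\end{bmatrix},\quad H_{L+\ell}(\tilde y^{\rm d})\alpha=\begin{bmatrix}\tilde y_{[t-\ell,t-1]}\\ \hat y\end{bmatrix}+\sigma.\end{aligned}\tag{3}$$
For $r=1$ and $\ell=n$, this is the problem of [1] with the nominal output constraints retained. Its feasible set is nonempty and closed, and its cost is coercive, so it has a global minimizer. As in [1], both schemes solve their problem at $t=0,n,2n,\dots$ and apply the first $n$ inputs. Any global minimizer may be used.

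**Assumption II.3.** We have $\lambda_\alpha,\lambda_\sigma,\beta_\alpha,\beta_\sigma>0$, $\beta_\alpha+\beta_\sigma<2$, and $r\ge1$.

These three assumptions stand from now on. Let $\xi_t=(u_{[t-\ell,t-1]},y_{[t-\ell,t-1]})$.

**Definition II.1.** Robust DD-MPC is *practically stable at level* $\bar V$ if, for every $\bar\xi>0$, there are $c>0$, $c_{\rm V}\in(0,1)$, and $\beta\in\mathcal K_\infty$ with the following property. For all sufficiently small $\bar\varepsilon$, every closed-loop solution with $J^*(x_0)\le\bar V$ and $\|\xi_0\|\le\bar\xi$ satisfies
$$\|x_t\|^2\le c\,c_{\rm V}^t\|x_0\|^2+\beta(\bar\varepsilon),\qquad t\ge0.$$

## III. Stability without inherent robustness

We first eliminate the data from Problem (3), and then use the resulting value function as a Lyapunov function.

### A. Reduction to a model-based problem

Let $e$ be the amount by which the optimizer moves the state at time $t-\ell$. Define
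$$F(x,\pi,e)=J(\pi)+\lambda r\|\mathcal O_\ell e\|^2+\lambda\|\mu(x,\pi)+\mathcal O_LA^\ell e\|^2,\tag{4}$$
and let $V(x)=\min_{\pi,e}F(x,\pi,e)$. Then $V\le J^*$. All errors will be measured by
$$\delta=\bar\varepsilon^{\beta_\alpha/2}+\bar\varepsilon^{\beta_\sigma/2}+\sqrt r\,\bar\varepsilon^{\,1-(\beta_\alpha+\beta_\sigma)/2}.$$

**Lemma III.1.** For every $b>0$ there is $c>0$, independent of $r$, $\bar\varepsilon$, and the noise, such that the following holds. If $\delta\le1$, $V(x_t)\le b$, and $\|\xi_t\|\le b$, then every optimal plan $\pi^*$ of Problem (3) admits an $e^*$ with
$$F(x_t,\pi^*,e^*)\le V(x_t)+c\delta.$$

*Proof.* Any feasible point of (3) satisfies $H_{\rm ux}\alpha=(u_{[t-\ell,t-1]},\hat u,x_{t-\ell}+e)$ for some $e$. Conversely, every pair $(\pi,e)$ arises in this way, with $\alpha$ given by $H_{\rm ux}^\dagger$. In both cases
$$\sigma=\begin{bmatrix}\mathcal O_\ell e\\ \mu(x_t,\pi)+\mathcal O_LA^\ell e\end{bmatrix}+\Delta,\qquad\|\Delta\|\le c\bar\varepsilon(1+\|\alpha\|).$$
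Here $\Delta$ collects $H_{L+\ell}(\varepsilon^{\rm d})\alpha$ and the effect of the noise and the disturbances in the window. By the triangle inequality, the cost $\hat J$ in (3) obeys
$$\Big|\sqrt{\hat J}-\sqrt{F+\lambda_\alpha\bar\varepsilon^{\beta_\alpha}\|\alpha\|^2}\Big|\le c\sqrt{r\lambda}\,\bar\varepsilon\,(1+\|\alpha\|).\tag{5}$$

A minimizer of $F$ has bounded $\hat u$ and $e$, and $x_{t-\ell}$ is bounded by observability. The corresponding $\alpha$ is thus bounded, and (5) gives $\sqrt{\hat J^*}\le\sqrt{V(x_t)}+c\delta$ for the optimal cost of (3). Hence any minimizer of (3) has $\|\alpha^*\|\le c\bar\varepsilon^{-\beta_\alpha/2}$. A second application of (5) gives $\sqrt{F(x_t,\pi^*,e^*)}\le\sqrt{\hat J^*}+c\delta$. Squaring proves the claim. ∎

The lemma compares costs and not minimizers, so it needs neither convexity nor a constraint qualification.

### B. Closed-loop stability and robustness

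The growth of the slack penalty between two optimization times is bounded by the factor
$$\gamma=\min\Big\{\max\{1,\|\mathcal O_\ell A^n\mathcal O_\ell^\dagger\|^2\},\ \ 1+\tfrac1r\|\mathcal O_LA^\ell\mathcal O_\ell^\dagger\|^2\Big\}.\tag{6}$$

**Theorem III.1.** There is $c_*>0$, depending only on the plant, $n$, $Q$, $R$, and $\varrho$, with the following property. Let $\bar V,\bar\xi>0$ and suppose
$$(\gamma-1)(1+\bar V)\le c_*.\tag{7}$$
Then there are $c,\delta_{\max}>0$ and $c_{\rm V}\in(0,1)$, independent of $r$ and $\bar\varepsilon$, such that for $\delta\le\delta_{\max}$ every closed-loop solution with $J^*(x_0)\le\bar V$ and $\|\xi_0\|\le\bar\xi$ satisfies, for all $t\ge0$,
$$\|x_t\|^2\le c\,c_{\rm V}^t\|x_0\|^2+c\delta,\qquad u_t\in\mathbb U,\qquad \operatorname{dist}(y_t,\mathbb Y)\le c\bar\varepsilon^{\beta_\sigma/2}.$$

*Proof.* Let $b=1+\bar V$, and let $J_n(\pi)$ be the cost of the first $n$ stages of $\pi$.

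**(i). Bounds on $V$:** By controllability, there are $\varrho_1,c_1>0$ such that any state with $\|x\|\le\varrho_1$ can be steered to zero in $n$ steps, within the balls of Assumption II.2, at cost at most $c_1\|x\|^2$. With $c_2=\max\{c_1,\varrho_1^{-2}\}$, it follows that
$$V(x)\le b\quad\Longrightarrow\quad V(x)\le c_2b\|x\|^2.\tag{8}$$
By observability, the first $n$ stages of any undisturbed trajectory from $x$ cost at least $c_0\|x\|^2$, where $0<c_0\le c_1$. We set $c_*=c_0/(2c_2)$.

If $F(x,\pi,e)\le b+1$, then $\pi$ is bounded and
$$\|e\|+\|\mu(x,\pi)\|\le c\lambda^{-1/2}\le c\delta.\tag{9}$$
Consequently $x$ is bounded, and
$$J_n(\pi)\ge c_0\|x\|^2-c\delta.\tag{10}$$

**(ii). Decrease:** Suppose $V(x_t)\le b$ and $\xi_t$ is bounded. For small $\delta$, Lemma III.1 gives $(\pi^*,e^*)$ with
$$F^*:=F(x_t,\pi^*,e^*)\le V(x_t)+c\delta\le b+1.$$
Let $\check x_k$ be the undisturbed state starting from $\check x_0=x_t$ under $\hat u^*$. Write $\mu'=\mu(x_t,\pi^*)_{[n,L-n-1]}$ and $\mathcal O'=\mathcal O_{L-2n}$; both are empty if $L=2n$.

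One of the choices $e'=A^ne^*$ and $e'=0$ satisfies
$$r\|\mathcal O_\ell e'\|^2+\|\mu'+\mathcal O'A^\ell e'\|^2\le\gamma\big(r\|\mathcal O_\ell e^*\|^2+\|\mu'+\mathcal O'A^{\ell+n}e^*\|^2\big).\tag{11}$$
Indeed, $e'=A^ne^*$ yields the first factor in (6). The choice $e'=0$ yields the second, by the Cauchy–Schwarz inequality applied to
$$\|\mu'\|\le\|\mu'+\mathcal O'A^{\ell+n}e^*\|+\|\mathcal O_LA^\ell\mathcal O_\ell^\dagger\|\,\|\mathcal O_\ell e^*\|.$$

The last $n$ blocks of $\mu(x_t,\pi^*)$ equal $\mathcal O_n\check x_{L-n}$. By (9), the state $x'=\check x_{L-n}+A^{\ell+L-2n}e'$ therefore has norm at most $c\delta$. Let $\pi'$ consist of the stages $n,\dots,L-n-1$ of $\pi^*$, followed by the $n$-step trajectory of Part (i) from $x'$, followed by $n$ zeros. This is a plan for small $\delta$, and
$$\mu(\check x_n,\pi')+\mathcal O_LA^\ell e'=(\mu'+\mathcal O'A^\ell e',\,0).$$
Using (11), then (10), and then (7) and (8), we obtain
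$$\begin{aligned}V(\check x_n)&\le\gamma F^*-J_n(\pi^*)+c\delta\\&\le\gamma V(x_t)-c_0\|x_t\|^2+c\delta\le(1-c_*/b)V(x_t)+c\delta.\end{aligned}$$
By (4), $\sqrt V$ is Lipschitz with constant $\sqrt\lambda\,\|\mathcal O_L\|$. Since $\|x_{t+n}-\check x_n\|\le c\bar\varepsilon$ and $\sqrt\lambda\,\bar\varepsilon\le c\delta$,
$$V(x_{t+n})\le(1-c_*/b)V(x_t)+c\delta.\tag{12}$$

**(iii). Induction:** For small $\delta$, (12) preserves $V\le b$. As long as $F^*\le b+1$, the states and applied inputs have bounds that do not involve the constant of Lemma III.1. Hence one bound on $\xi_t$ serves for all times, and (12) holds at all $t=0,n,2n,\dots$.

Iterating (12) and using (8) and (10) gives the state estimate at these times. It extends to intermediate times because $\|\hat u^*\|^2\le c(V(x_t)+\delta)$. Finally, (9) gives $\|y_{t+k}-\hat y^*_k\|\le c\lambda^{-1/2}+c\bar\varepsilon$ for $k<n$, and $\hat y_k^*\in\mathbb Y$. ∎

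Condition (7) involves the constraint sets only through $\varrho$. It can be met in the following ways.

**Corollary III.1.** Robust DD-MPC is practically stable

(a) at every level and for every plant, if $r=\bar\varepsilon^{-\beta_r}$ with $0<\beta_r<2-\beta_\alpha-\beta_\sigma$;

(b) at level $\bar V$ for every plant, if $r$ is a constant with $r\ge(1+\bar V)\|\mathcal O_LA^\ell\mathcal O_\ell^\dagger\|^2/c_*$;

(c) at level $\bar V$ for $r=1$, if $\rho(A)\le1$ and $\ell\ge\ell_0$, where $\ell_0$ depends on $\bar V$ but not on $L$;

(d) at every level for $r=1$ and $\ell=n$, if $\rho(A)<1$ and the order bound $n$ is sufficiently large.

*Proof.* In all cases $\delta\to0$ as $\bar\varepsilon\to0$. Statements (a) and (b) follow from the second term in (6). For (d), $\|\mathcal O_n\|$ and $\|\mathcal O_n^\dagger\|$ remain bounded while $A^n\to0$, so eventually $\gamma=1$.

For (c), the inequality $\|\mathcal O_\ell A^ne\|^2\le\|\mathcal O_\ell e\|^2+\|\mathcal O_nA^\ell e\|^2$ shows that it suffices to prove $A^\ell\mathcal O_\ell^\dagger\to0$. Otherwise, along a subsequence there are $e_\ell$ with $\|A^\ell e_\ell\|=1$ and $\|\mathcal O_\ell e_\ell\|$ bounded. By observability, $\sum_{k=0}^\ell\|A^{\ell-k}e_\ell\|^2$ is bounded too. A diagonal argument gives a square-summable sequence with $z_k=Az_{k+1}$ and $\|z_0\|=1$. All $z_k$ lie in $\operatorname{im}A^n$. On this subspace $A$ is invertible, and all eigenvalues of its inverse have modulus at least one. Thus $z_k$ cannot tend to zero, a contradiction. ∎

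The tuning in (a) requires no further knowledge of the plant. Statement (c) includes chains of integrators; its proof is the dual of null controllability with vanishing energy, compare [8].

**Example III.1 (inherent robustness is not necessary).** Let $x_{k+1}=u_k+w_k$ and $y_k=(x_k,u_k)$, with $n=\ell=r=1$, $L=3$, $\mathbb U=\mathbb R$, and
$$\mathbb Y=\{|y^1|\le1\}\cup\{y^2=1\}.$$
Problem (2) is feasible everywhere, by applying $u_0=1$ and then zeros. If $x_t>1$, it forces $u_t=1$. Hence any constant disturbance $w>0$ keeps nominal MPC at $x=1+w$ forever. On the other hand, $A=0$ gives $\gamma=1$. Robust DD-MPC is therefore practically stable at every level, in the presence of both disturbances and noise.

## IV. Instability for exponentially unstable plants

We now show that a condition such as (7) cannot be dispensed with, even if nominal MPC is inherently robust.

### A. An inherently robust counterexample

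Consider the scalar plant with two inputs and three outputs
$$x_{k+1}=7.5\,x_k+u^1_k+w_k,\qquad y_k=(x_k,\ 7x_k+u^1_k,\ u^2_k),\tag{13}$$
with $\mathbb U=\mathbb R^2$ and
$$\mathbb Y=\{|y^1|\le1\}\cup\{y^2=\tfrac12\}\cup\{y^3=2\}.$$
For $|x|\le1$ the input is free. Elsewhere, the controller must either follow the fallback dynamics $x^+=(x+1)/2$ or pay for the override $u^2=2$. Let $n=\ell=r=1$, $L=4$, $Q=\operatorname{diag}(1,\eta,1)$, and $R=\eta I$, with $\eta=10^{-6}$.

**Proposition IV.1.** For this problem the following holds.

(i) Nominal MPC is feasible at every state and satisfies $|x_{t+1}|\le\frac12|x_t|+|w_t|$. If $|w_t|\le0.1$, then also $J^*(x_{t+1})\le0.9J^*(x_t)+5w_t^2$.

(ii) Let $\bar\xi>0$, let $\bar\varepsilon$ be sufficiently small, and let $\|\xi_0\|\le\bar\xi$. Under robust DD-MPC, the interval $[1+2/\sqrt\lambda,\ 1+4.25/\sqrt\lambda]$ is invariant for all admissible noise and disturbances, including zero.

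*Proof.* **(i). Nominal MPC:** Let $\phi(x)=4+4\eta$ for $|x|>1$ and $\phi(x)=0$ otherwise. Steering to zero in one step, with the override if needed, shows
$$x^2\le J^*(x)\le(1+56.5\eta)x^2+\phi(x).\tag{14}$$
Let $x_1$ be the successor state in an optimal plan. If $x<-1$ and the first step uses no override, then $x_1=(x+1)/2$. In all other cases the plan costs at least $x^2+x_1^2+\phi(x)$; for $x>1$, this holds because the fallback dynamics never leave $(1,\infty)$. Then (14) gives $x_1^2\le56.5\eta x^2$. Either way $|x_1|\le|x|/2$, which is the first claim.

Now let $|w|\le0.1$. If $|x|\le2.8$, then $|x_1|\le0.9$ and $\phi(x_1+w)=0$. Otherwise $\phi(x_1+w)\le0.52x^2$. The second claim follows from (14) and $(x_1+w)^2\le x^2/3+4w^2$.

**(ii). Robust DD-MPC:** Write $x_t=1+s/\sqrt\lambda$ with $s\in[2,4.25]$. The terms $o(1)$ below vanish uniformly as $\bar\varepsilon\to0$.

Consider any $(\pi,e)$ with $F\le3.6$. Let $\hat x_i$ be the undisturbed state from $\hat x_0=x_t+Ae$ under $\hat u$. The plan contains no override, since that costs at least $4$. Let $k$ be the first index with $|\hat y^1_k|\le1$. Then $\hat y^2_i=\frac12$ for $i<k$, so $\hat x_i=1+o(1)$ for $i\le k$. The terminal constraint forces $k\le2$.

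Introduce the scaled slacks
$$a=\sqrt\lambda Ae,\qquad q_i=\sqrt\lambda\big(\hat x_{i+1}-\tfrac12\hat x_i-\tfrac12\big)\ \ (i<k),\qquad q_k=\sqrt\lambda(\hat x_k-\hat y^1_k).$$
Since $\lambda\|\mathcal O_1e\|^2=\frac89a^2$ and $\hat y_k^1\le1$, we have
$$F\ge k+1+\tfrac89a^2+\sum_{i\le k}q_i^2-o(1),\qquad 2^{-k}(s+a)+\sum_{i<k}2^{i+1-k}q_i\le q_k.$$
Minimizing the quadratic over this half-space gives $F\ge f_k(s)-o(1)$, where
$$f_k(s)=k+1+\frac{8s^2}{N_k},\qquad(N_0,N_1,N_2)=(17,73,297).$$
For $k=1,2$, the minimizer has $a=-9s/N_k$ and $q_0=-16s/N_k$.

Conversely, realize this minimizer and steer $\hat x_k$ to zero in one step. This shows
$$V(x_t)\le\min_kf_k(s)+142\eta+o(1)<3.5.$$
By Lemma III.1, for small $\bar\varepsilon$ the optimal plan of (3) has $F\le3.6$, and its index satisfies $f_k\le\min_if_i+4\cdot10^{-4}$. By the projection inequality, its scaled slacks also lie within $0.02$ of the minimizer in the norm $(\frac89a^2+\sum q_i^2)^{1/2}$.

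We have $f_0-f_1>0.4$ for $s\ge2$, $f_1-f_2>0.01$ for $s\ge3.5$, and $f_2-f_1>0.04$ for $s\le3.4$. Thus either $k=1$ and $s\le3.5$, or $k=2$ and $s\ge3.4$.

The true successor state is $\hat x_1-A^2e+w_t$. Its scaled value is
$$s^+=\tfrac12s-7a+q_0+o(1).$$
This differs from $(\frac12+\frac{47}{N_k})s$ by at most $0.02\sqrt{49\cdot\frac98+1}+o(1)<0.16$. In both cases $(\frac12+\frac{47}{N_k})s\in[2.23,4.01]$, so $s^+\in[2,4.25]$. The applied inputs are bounded because $F\le3.6$, and the argument can be repeated. ∎

Statement (i) is a practical Lyapunov inequality of the kind used in [1, Proposition IV.1]. Nevertheless, the data-driven scheme remains near $x=1$. At each time it plans to wait one or two steps and then leave for free. The trapping interval shrinks with $\bar\varepsilon$, but its width is of order $\bar\varepsilon^{\beta_\sigma/2}$, which is much larger than the noise.

### B. Failure for every exponentially unstable plant

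The same mechanism is present in every plant with $\rho(A)>1$.

**Theorem IV.1.** Let $\rho=\rho(A)>1$. There are $c,\varrho>0$, depending only on the plant, $n$, $Q$, and $R$, with the following property. For every constant $r\ge1$, there are a compact set $\mathbb U$ and a closed set $\mathbb Y$ satisfying Assumption II.2 such that, for all $\ell\ge n$, all $L$ with $\rho^{2L}\ge cr$, and all sufficiently small $\bar\varepsilon$, the closed loop with $w=0$ has a periodic solution with
$$1/c\le\|x_t\|\le c,\qquad J^*(x_t)\le c(1+\log r)\qquad\text{for all }t.$$
This solution depends on $\bar\varepsilon$. From its initial window, it is the only closed-loop solution, for every admissible measurement noise.

The proof is given in the appendix. We construct a periodic trajectory with a cheap and an expensive exit to the origin. We then block the cheap exit by small gaps in $\mathbb Y$. The past slack can bypass these gaps at low cost only if the exit lies far ahead. Scaled copies of the construction make one pair of sets work for all small $\bar\varepsilon$.

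Combining the theorem with Corollary III.1(c) characterizes the plants for which a single slack weight is safe.

**Corollary IV.1.** For $r=1$, the following are equivalent.

(i) $\rho(A)\le1$.

(ii) For all sets satisfying Assumption II.2, all $L\ge2n$, and all $\bar V>0$, there is a window length $\ell$ for which robust DD-MPC is practically stable at level $\bar V$.

*Proof.* Corollary III.1(c) shows that (i) implies (ii). If $\rho(A)>1$, the periodic solutions of Theorem IV.1 violate Definition II.1 for every $\ell$. ∎

The two theorems also determine the required weight for $\rho>1$. We have $\|A^\ell\mathcal O_\ell^\dagger\|\le\|A^n\|\|\mathcal O_n^\dagger\|$ and $\|\mathcal O_L\|^2\le cL^{2n-2}\rho^{2L}$. Hence
$$r\ge c(1+\bar V)L^{2n-2}\rho^{2L}$$
suffices for all constraint sets with a given $\varrho$. In contrast, every $r\in[1,\rho^{2L}/c]$ fails for some of them at a level $\bar V\le cL$.

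We close with a comparison to earlier work. Our counterexamples do not contradict the theorems of [1], whose polytopic assumption they violate. They show that the transfer principle does not extend to the constraints allowed in its nominal theorem. The noisy-data guarantees in [4], [5], and the recent [9] concern input constraints only. The schemes in [10], [11] handle output constraints by tightening. They enforce these constraints exactly, whereas Theorem III.1 allows a vanishing violation and covers nominal sublevel sets for arbitrary closed sets.

The closest model-based result is by Köhler and Zeilinger [12]. They relax the initial state with a penalty given by an incremental Lyapunov function, and obtain input-to-state stability under closed state constraints. The choice $e'=A^ne^*$ in (11) is an instance of their argument. They treat open-loop stable plants, with extensions to Lyapunov stable plants and, by softening the input constraints, to stabilizable ones. Corollary III.1 keeps hard input constraints for all plants and uses only noisy data. Theorem IV.1 shows that a restriction on the plant or on the weights is unavoidable for Problem (3).

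That soft constraints can provide robustness is well known [13]. The optimism of regularized data-driven control was identified for the open-loop problem in [14]. We are not aware of an earlier proof that this optimism can destroy closed-loop stability of an inherently robust scheme at all small noise levels.

## V. Conclusion

For general closed constraints, stability of multi-step robust DD-MPC is not determined by inherent robustness. A single slack weight with a long enough window works for all such constraints exactly when the plant has no exponentially unstable mode. A heavier penalty on the past slack works for every plant at small noise levels.

The guarantees are qualitative and assume global minimizers. The counterexamples are nonconvex, and the sets in Theorem IV.1 have infinitely many components. We leave open whether a single weight can fail for convex, non-polytopic constraints.

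## Appendix: Proof of Theorem IV.1

In this proof, the constants $c$ depend only on the plant, $n$, $Q$, and $R$.

**(i). A scalar channel**

Let $A\varphi=z_0\varphi$ with $\varphi\ne0$ and $|z_0|=\rho$. By observability, after reordering the outputs, the first row $C_1$ of $C$ satisfies $C_1\varphi\ne0$. By controllability, $z_0$ is then a pole of
$$G_1(z)=C_1(zI-A)^{-1}B+D_1=\sum_{k\ge0}M_kz^{-k}.$$
Let $\kappa$ be the first index with $M_\kappa\ne0$. Choose a unit vector $v$ such that $h=M_\kappa v\ne0$ and $z_0$ is a pole of $G_1v$. Each requirement excludes only a proper subspace.

Let $\chi$ be the monic polynomial of least degree with $\chi(A)Bv=0$. Define the polynomials
$$X(z)=\chi(z)(zI-A)^{-1}Bv,\qquad\psi=\chi\,G_1v.$$
Then $\deg X<\deg\chi\le n$ and $\deg\psi=\deg\chi-\kappa$, so $\kappa\le n$. With $S$ the forward shift, every real sequence $\zeta$ on $\mathbb Z$ generates a trajectory
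$$u=v\,\chi(S)\zeta,\qquad x=X(S)\zeta,\qquad y^1=\psi(S)\zeta.$$

**(ii). A periodic trajectory**

Let $\zeta$ have period $P=4n+5$. Denote its trajectory by $(v\bar u_k,\bar x_k,\bar y_k)$, where $\bar u_k$ and $\bar y_k$ are scalars. Set
$$o_k=\bar y_{k+\kappa}-h\bar u_k,\qquad\mathcal H_0=\{0\}\cup\{\bar y_i\mid i\in\mathbb Z\}.$$
We claim that $\zeta$ can be chosen such that all $\bar u_k,\bar x_k,\bar y_k$ are nonzero and
$$o_k+hg\notin\mathcal H_0\quad\text{for all }k\text{ and all }g\in\{0\}\cup\{\bar u_{k'}\mid k'\not\equiv k\bmod P\}.\tag{15}$$

These requirements ask that finitely many linear maps on $\mathbb R^P$ do not vanish at $\zeta$. It suffices to show that none of the maps is zero. For $\bar u_k,\bar x_k,\bar y_k$ this is clear, since $P>n$.

A zero map in (15) would give
$$\psi f_1\equiv h\chi f_2\pmod{z^P-1}.$$
Here each of $f_1,f_2$ is a monomial or a difference of two monomials, and $f_2\not\equiv0$. The at most four products of $\psi$ or $\chi$ with a monomial each occupy at most $n+1$ cyclically consecutive exponents. Some residue modulo $P$ is therefore unoccupied. Cutting the cycle there gives a polynomial identity of the same form, with $f_2\ne0$. Then $G_1v=hf_2/f_1$ has poles only at zero or on the unit circle, which contradicts $|z_0|>1$.

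**(iii). Two exits**

For $\omega\in\mathbb R^n$, replace $\zeta_{[n,2n-1]}$ by $\omega$, and set $\zeta_k=0$ for $k\ge2n$. The resulting trajectory is the periodic one for $k<0$, has state $\bar x_0$ at $k=0$, and vanishes for $k\ge2n$. We call it an *exit*.

Each of its scalar inputs and first outputs depends on at most $n+1$ consecutive values of $\zeta$. It is therefore a periodic value, zero, or a nonconstant affine function of $\omega$. We call entries of the last kind *transient*.

For the *cheap exit*, choose $\omega$ such that:

- all transient inputs $g$ satisfy $g\ne0$ and $o_k+hg\notin\mathcal H_0$ for all $k$;
- all transient outputs differ from all $o_k$.

This excludes finitely many hyperplanes. Let $\mathcal G$ be the finite set of nonzero scalar inputs of this exit, and $\mathcal H$ the finite set of its first outputs. They contain the periodic values, and $0\in\mathcal H$. By (15),
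$$o_k\notin\mathcal H,\qquad o_k+hg\notin\mathcal H_0\ \text{ for }g\in\mathcal G\setminus\{\bar u_k\}.\tag{16}$$

For the *expensive exit*, let $K\ge1$ be a number to be fixed in Part (vii). Take $\omega$ to be a large multiple of a vector on which the linear part of no transient entry vanishes. We can thus make all transient entries at least $K$ in modulus, with $\|\omega\|\le cK$. Let $\mathcal G'$ be the set of its transient inputs.

**(iv). The constraint sets**

Choose $b>0$ such that $4b$ is a lower bound on all nonzero numbers among
$$|y|,\quad|hg|,\quad|o_k-y|,\quad|o_k+hg-y|\qquad(y\in\mathcal H,\ g\in\mathcal G).$$
Choose $\varrho\le b$ with $\|M_\kappa\|\varrho\le b/2$. For a small $\theta\in(0,1)$, let $s_j=1+\theta^j$ for $j\ge1$, with $\theta^\infty=0$ and $s_\infty=1$. Define the compact set
$$\mathbb U=\{\|u\|\le\varrho\}\cup\{s_jgv\mid1\le j\le\infty,\ g\in\mathcal G\cup\mathcal G'\}.$$
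Let $\mathbb Y=\{y\mid y^1\notin\Omega\}$, where $\Omega$ is the union of the following open intervals:

- *wide gaps* of radius $b$ around each $o_k$;
- *narrow gaps* of radius $\theta^{2i}$ around $s_io_k+hs_{i'}g$, for all $k$, $1\le i<\infty$, $1\le i'\le\infty$, and $g\in\mathcal G$ with $(i',g)\ne(i,\bar u_k)$.

The set $\Omega$ is bounded independently of $K$. We claim that, for small $\theta$, all finite $j$, and all $y\in\mathcal H$,
$$t\in\Omega,\ \ |t-s_jy|\le b\theta^j\quad\Longrightarrow\quad y\notin\mathcal H_0\ \text{ and }\ |t-s_jy|<\theta^{2j}.\tag{17}$$

For small $\theta$, the wide gaps and the narrow gaps with $o_k+hg\ne y$ stay at distance at least $2b$ from $y$, so they do not contain such a $t$. By (16) and $o_k+h\bar u_k=\bar y_{k+\kappa}\ne0$, this covers all gaps when $y=0$. In particular, Assumption II.2 holds.

Now consider a narrow gap with $o_k+hg=y$. Its center differs from $s_jy$ by
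$$\theta^io_k+\theta^{i'}hg-\theta^jy.$$
The coefficients $o_k$, $hg$, $-y$ sum to zero and have modulus at least $4b$. Hence the sum of any one or two of them has modulus at least $4b$. Unless $i=i'=j$, the difference therefore has modulus at least $3b\max\{\theta^i,\theta^{i'},\theta^j\}$ for small $\theta$. This exceeds $b\theta^j+\theta^{2i}$, so the gap does not contain $t$.

If $i=i'=j$, then $g\ne\bar u_k$, and (16) gives $y\notin\mathcal H_0$. This proves (17). We now fix $\theta$, independently of $r$ and $K$.

Require $K>\sup_{t\in\Omega}|t|$. By (17), the periodic trajectory and the expensive exit satisfy the constraints after scaling by any $s_j$. Waiting for the right phase and then taking this exit gives
$$J^*(s_j\bar x_t)\le cK^2\qquad\text{for }L\ge P+3n.\tag{18}$$

**(v). Leaving now is costly**

Let $x_t=s_j\bar x_t$ with $j$ large. Suppose that a plan first deviates from $s_j\bar u_{t+k}v$ at a step $k<n$.

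If $\hat u_k=s_{i'}gv$ with $g\in\mathcal G'$, then $F\ge\lambda_{\min}(R)K^2$.

Otherwise, consider the true first output at step $k+\kappa$. It equals $s_jo_{t+k}+M_\kappa\hat u_k$, whatever the later inputs are. If $\|\hat u_k\|\le\varrho$, it lies within $3b/4$ of the center of a wide gap. In the remaining case, it is the center of a narrow gap of radius $\theta^{2j}$. Since $\hat y_{k+\kappa}\in\mathbb Y$, both cases give $\|\mu_{k+\kappa}\|\ge\theta^{2j}$.

Moreover, $k+\kappa<2n$ and $\|A^{\ell-n}e\|\le\|\mathcal O_n^\dagger\|\|\mathcal O_\ell e\|$. Thus
$$\theta^{2j}\le\|\mu_{k+\kappa}+CA^{k+\kappa+\ell}e\|+c\|\mathcal O_\ell e\|.$$
Because $r\ge1$, there is $c_3>0$, depending only on the plant and $n$, such that every deviating plan and every $e$ satisfy
$$F\ge\min\{c_3\lambda\theta^{4j},\ \lambda_{\min}(R)K^2\}.\tag{19}$$

**(vi). Leaving later is cheaper**

On $E=\operatorname{span}\{\operatorname{Re}\varphi,\operatorname{Im}\varphi\}$, the matrix $A$ is invertible and $\|A^{-i}\|\le c\rho^{-i}$. None of the functionals $C_1A^i$ vanishes on $E$. We can therefore choose $f\in E$ with $|C_1A^if|\ge1$ for all $i\in\mathbb I_{[0,2n-1]}$. Choose an integer $\tau_0$ with
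$$r\sum_{i>\tau_0}\|CA^{-i}f\|^2\le\frac{c_3}2,\qquad 0\le\tau_0\le\frac{\log r}{2\log\rho}+c.$$
The hypothesis $\rho^{2L}\ge cr$, with $c$ large enough, ensures $L\ge\tau_0+P+4n$.

Pick $\tau\in\mathbb I_{[\tau_0,\tau_0+P-1]}$ with $t+\tau\equiv0\bmod P$, and set $e=\theta^{2j}A^{-\tau-\ell}f$. Define a plan as follows.

- For $k<\tau+2n$, take $s_j$ times the cheap exit that begins at step $\tau$, and add the free response $\theta^{2j}CA^{k-\tau}f$ to its outputs.
- Then steer the remaining state $\theta^{2j}A^{2n}f$ to zero in $n$ steps, within the balls of radius $\varrho$.
- Append zeros.

For large $j$, the added response is at most $b\theta^j$ in norm. During the $2n$ steps of the exit, its first component has modulus at least $\theta^{2j}$. Before these steps, the unperturbed first outputs lie in $s_j\mathcal H_0$. By (17), all planned outputs lie in $\mathbb Y$.

This plan has $\mu+\mathcal O_LA^\ell e=0$ and $\lambda r\|\mathcal O_\ell e\|^2\le\frac12c_3\lambda\theta^{4j}$. Its stage cost is at most $J_0=c(1+\log r)$, independently of $j$, $K$, $L$, and $\ell$. Therefore
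$$V(s_j\bar x_t)\le J_0+\tfrac12c_3\lambda\theta^{4j}.\tag{20}$$

**(vii). The closed loop**

Let $J_1=2J_0+2$. Fix $K$ such that the requirement in Part (iv) holds and
$$\lambda_{\min}(R)K^2\ge J_1\theta^{-4},\qquad K^2\le c(1+\log r).$$
This completes the definition of $\mathbb U$. For every small $\bar\varepsilon$ there is an index $j$ with
$$J_1\le c_3\lambda\theta^{4j}\le J_1\theta^{-4},$$
and $j\to\infty$ as $\bar\varepsilon\to0$. By (19) and (20), every plan that deviates within the first $n$ steps has $F\ge V(s_j\bar x_t)+1$.

Initialize the system on the periodic trajectory scaled by $s_j$. Along this trajectory, both $V$ and $\xi_t$ are bounded uniformly in $j$. For small $\bar\varepsilon$, Lemma III.1 shows that every optimal plan of (3) has $F<V+1$ for some $e$, whatever the measurement noise. Hence no optimal plan deviates during the applied steps. By induction, $x_t=s_j\bar x_t$ for all $t\ge0$. The stated bounds follow from $\bar x_t\ne0$, $1\le s_j\le2$, and (18). ∎
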